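# Tight limits on efficient transient frequency control under dead-band stability constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predictive controllers for transient frequency safety can ensure stability by letting a bus act only outside a dead band, and only against its frequency deviation. The resulting minimum-effort problem is non-convex, and its existing convexification has no bound on the loss. We determine how small this loss can be made for linearized power networks with a common symmetric band. Let $\kappa$ be the spread of the inertia-scaled cost weights. Let $\Lambda$ be the horizon times the peak uncontrolled rate of change of frequency, divided by the distance between the dead band and the safety limit. For a fixed horizon, bounded network parameters and fine enough sampling, we construct a convexification that is within a factor $O(\kappa\Lambda)$ of optimal, whatever the network size. Unless P = NP, no polynomial-time method improves on this order for large rates, even on bounded-degree networks of identical buses. In continuous time, with the horizon part of the input, approximation within $\Lambda^{1-\vartheta}$ is NP-hard for every $\vartheta\in(0,1)$ on any fixed underdamped network of two identical buses.

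## I. Introduction

After a disturbance, the frequencies of selected buses in a power network must stay within safe limits, and the reserves used to keep them there are costly. Zhang and Cortés [1] treat this as a receding-horizon problem with quadratic effort. Their stability guarantee comes from a constraint that switches each controller off inside a dead band and fixes its sign outside. Because this constraint is non-convex, they replace it with linear constraints read off a reference trajectory, and they split large networks into regions to keep the computation small. The resulting controller is safe and stabilizing, but suboptimal by an unknown amount. We ask how much of this loss can be removed by a better reference, a different convexification, or smaller regions.

*Literature review:* The journal version [2] of [1] covers nonlinear power flows. It notes that the convexification is exact when the reference is optimal, and that general-purpose solvers may fail on the original problem. Barrier controllers [3], layered designs [4] and decentralized safety filters [5] address safety without bounding the effort relative to this optimum. Near-optimality of local controllers is known for convex networked problems [6], [7], which do not include the dead-band constraint.

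A related sign constraint arises in semi-active vibration control, where it is handled by mixed-integer programming [8]. Optimization over passive linear feedback is convex for an $\mathcal H_2$ objective [9], but that is a different problem. Hardness results are known for hybrid systems [10] and for AC power flow [11], [12]. They rely on freedom to design the system matrices or on nonlinear flow equations, and neither is available here. We borrow the classical idea that a concave function can force a binary choice [13]. We know of no earlier approximation guarantee or hardness result for the problem in [1].

*Statement of contribution:* We use the linearized model of [1] with a common symmetric band, and the parameters $\kappa$ and $\Lambda$ defined in (4).

1. For fine enough sampling, we construct in polynomial time a reference whose convexification loses at most a factor $O(\kappa\Lambda)$. The constant depends only on the horizon and on local network parameters (Theorem IV.1). The reference of [1] has no finite ratio (Section VII).
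2. Our main result is a matching lower bound. For any fixed inertia, damping, susceptance and horizon, and all large enough rates, approximation within $c_0\kappa\Lambda$ is NP-hard (Theorem V.2). This holds in continuous time and at every fine enough sampling period.
3. Small regions do not make the continuous-time problem tractable. When the horizon is part of the input, approximation within $\Lambda^{1-\vartheta}$ is NP-hard for two identical buses joined by one line, provided their swing mode is underdamped (Theorem VI.1).

Both lower bounds exploit the fact that a controller can push its frequency toward a threshold but not past it. Raising the frequency and then lowering it therefore evaluates the concave function $z\mapsto\min\{z,\text{const}\}$.

## II. Preliminaries

*1) Notation:* Inequalities between vectors are entrywise, $\|\cdot\|$ is the 2-norm, and $|L|$ is the entrywise absolute value of a matrix $L$. The set of neighbors of bus $j$ is $\mathcal N(j)$.

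*2) Computational complexity:* An algorithm approximates a minimum $J^*$ within a factor $r$ if it returns a number in $[J^*,rJ^*]$. Numerical data are rational and written in binary. We use three published results.

- **(F1)** [14, Prop. 2.1.2] Consider 3CNF formulas in which every clause has three distinct variables and every variable occurs in exactly five clauses. For some $\epsilon_0>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a fraction $\epsilon_0$ of the clauses.
- **(F2)** [15] Subset Sum is NP-hard. It asks whether some subset of positive integers $m_1,\dots,m_n$ sums to a given $m^*$.
- **(F3)** [16] Convex quadratic programs can be solved exactly in polynomial time.

## III. Problem statement

### A. Power network model

The network is a connected graph with bus set $\mathcal I$ and incidence matrix $D$. The line flows $f$ and frequency deviations $\omega$ satisfy

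$$\dot f=Y_bD\omega,\qquad M\dot\omega=-E\omega-D^\top f+p+u. \tag{1}$$

The positive diagonal matrices $M$, $E$ and $Y_b$ contain the inertias, dampings and susceptances, and $L=D^\top Y_bD$. The injection $p$ is known on the horizon $[0,H]$. The input $u$ vanishes outside a set $\mathcal I^u$, which contains the set $\mathcal I^\omega$ of protected buses.

The sampled model is the forward Euler discretization of (1) with $N$ steps and period $T=H/N$. We call the multiples of $T$ *grid times*, and extend sampled signals as constants on each interval $[kT,(k+1)T)$. We write $N=\infty$ and $T=0$ for continuous time. In that case every time is a grid time, $u$ is square integrable, and $p$ is given as a piecewise polynomial.

### B. Control goal

Fix a threshold $\tau$ and a limit $\bar\omega$ with $0<\tau<\bar\omega$, and let $\eta=\bar\omega-\tau$. The safety and stability constraints of [1] are

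$$|\omega_i|\le\bar\omega\quad(i\in\mathcal I^\omega), \tag{2}$$

$$u_i>0\Rightarrow\omega_i\le-\tau,\qquad u_i<0\Rightarrow\omega_i\ge\tau\quad(i\in\mathcal I^u). \tag{3}$$

They are imposed at grid times, with (3) required almost everywhere if $T=0$. The initial state satisfies (2). Problem $Q_N$ asks for the infimum $J^*$ of

$$J(u)=\sum_{i\in\mathcal I^u}c_i\int_0^H u_i^2,\qquad c_i>0,$$

subject to these constraints. In [1], $Q_\infty$ is called $Q_{cont}$, and $Q_N$ for finite $N$ is $Q_{disc}$ up to the factor $T$ in the cost.

For finite $N$, a *reference* is any feasible trajectory. Its convexification $Q_{cvx}$ replaces (3), at each bus and step, by

- $\omega_i\ge\tau$ and $u_i\le0$, if the reference frequency is at least $\tau$;
- $\omega_i\le-\tau$ and $u_i\ge0$, if it is at most $-\tau$;
- $u_i=0$, otherwise.

The reference is feasible for $Q_{cvx}$, and every feasible point of $Q_{cvx}$ is feasible for $Q_N$.

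Let $w$ be the frequency trajectory for $u=0$, which we call the *profile*. Let $R$ be the larger of $\bar\omega/H$ and $\sup|\dot w_i|$ over protected buses, using difference quotients if $T>0$. Define

$$\Lambda=\frac{RH}{\eta}\ge1,\qquad \kappa=\frac{\max_{\mathcal I^u}c_iM_i}{\min_{\mathcal I^u}c_iM_i}. \tag{4}$$

We also use the local network parameters

$$\alpha=\max_i\frac{E_i}{M_i}+\max_i\sqrt{\frac{2L_{ii}}{M_i}},\qquad \beta=\alpha H+(\alpha H)^2.$$

At grid times, the deviation $x=\omega-w$ satisfies

$$x(t)=\int_0^t(M^{-1}u+d),\qquad d(t)=-M^{-1}\Big(Ex(t)+L\int_0^tx\Big), \tag{5}$$

and hence

$$\|d(t)\|_\infty\le\frac{\beta}{H}\sup_{[0,t]}\|x\|_\infty. \tag{6}$$

## IV. Convexification with a guaranteed ratio

In this section $N$ is finite and signals are indexed by the step $k$.

### A. Reference trajectory generation

Let $v$ be the optimal input when (3) is dropped. This relaxed problem is a convex quadratic program. It is feasible because the protected frequencies can be held constant, and $J(v)\le J^*$. We convert $v$ into an input that respects (3) by postponing each correction until the bus is allowed to act.

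Write the state as $\xi=(f,\omega)$ and let $A$ be the system matrix of (1). Let $\xi^v=(f^v,\omega^v)$ be the trajectory under $v$, and let $\xi$ be the trajectory under construction. With $[\cdot]_\omega$ denoting the frequency components, define

$$e=\omega-\omega^v,\qquad g=[A(\xi-\xi^v)]_\omega-M^{-1}v,\qquad \tilde e=e+Tg,$$

$$q_i=|g_i|+|d_i|,\qquad S_i(k)=T\sum_{j<k}|g_i(j)|,\qquad K=2R/\eta.$$

If $i\in\mathcal I^\omega$, $|\omega_i(k)|\ge\tau$ and $\omega_i(k)\tilde e_i(k)>0$, set

$$u_i(k)=-M_i\operatorname{sgn}(\tilde e_i(k))\min\Big\{\frac{|\tilde e_i(k)|}{T},\ q_i(k)+KS_i(k)\Big\}. \tag{7}$$

Otherwise set $u_i(k)=0$.

### B. Performance guarantee

**Theorem IV.1** *(Guaranteed suboptimality).* If $6\Lambda\exp(2\beta)\le N<\infty$, then (7) generates a reference, and

$$J(u)\le\kappa\,(1+4\Lambda)(1+6\alpha H)^2\,J(v).$$

Hence $Q_{cvx}$ with this reference approximates $J^*$ within this factor in polynomial time.

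*Proof.* Constraint (3) holds by construction. Since $e(k+1)=\tilde e(k)+TM^{-1}u(k)$, the input moves each $\tilde e_i$ toward zero without changing its sign. Thus $|e_i(k+1)|=|\tilde e_i(k)|-T|u_i(k)|/M_i$. Summing over the steps gives

$$|e_i(k)|\le S_i(k),\qquad T\sum_k|u_i(k)|/M_i\le S_i(N). \tag{8}$$

*Safety.* Suppose (2) holds through step $k$. For $j\le k$, every protected bus has $|x_i(j)|\le2\bar\omega+RH\le3RH$, and the other buses have no input. By (5), (6) and Gronwall's inequality, $\|x(j)\|_\infty\le3RH\exp\beta$. Therefore, apart from its own input, a protected frequency changes in step $j$ by at most

$$TR(1+3\beta\exp\beta)\le3TR\exp(2\beta)\le\eta/2. \tag{9}$$

Assume that $\omega_i(k+1)>\bar\omega$ for a protected bus $i$; the lower limit is symmetric. Then $e_i(k+1)>0$. Whenever $e_i(j+1)>0$, we have $\tilde e_i(j)>0$ and so $u_i(j)\le0$. In particular, (9) gives $\omega_i(k)>\tau$.

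Let $k_0$ be the least index such that $\omega_i\ge\tau$ at all steps from $k_0$ to $k$. If $j$ is one of these steps and $e_i(j+1)>0$, then the minimum in (7) equals its second argument. Hence

$$e_i(j+1)\le e_i(j)-TKS_i(j),\qquad \omega_i(j+1)\le\omega_i(j)+TR. \tag{10}$$

By backward induction, $e_i(j)>0$ and (10) hold for all $k_0\le j\le k$. It follows that $k_0>0$ and $u_i(k_0-1)\le0$, so $\omega_i(k_0)<\tau+\eta/2$ by (9).

The second inequality in (10) now gives $(k+1-k_0)TK>1$. The first inequality and (8) then give $e_i(k+1)\le e_i(k_0)-S_i(k_0)\le0$, a contradiction.

*Cost.* In the energy norm $(f^\top Y_b^{-1}f+\omega^\top M\omega)^{1/2}$, the matrix $A$ is dissipative and has norm at most $\alpha$. So $I+TA$ has norm at most $(1+T^2\alpha^2)^{1/2}$. Since $N\ge(\alpha H)^2$, its first $N$ powers have norm at most $2$.

Let $\|y\|_*^2=T\sum_{k<N}\sum_iM_iy_i(k)^2$ and $V=\|M^{-1}v\|_*$. At every step, $\xi^v$ is within $2\sqrt H\,V$ of the uncontrolled state in the energy norm. The same bound holds for $\xi-\xi^v$, because applying $u$ can only reduce its norm. Consequently,

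$$\|g\|_*\le(1+2\alpha H)V,\qquad \|d\|_*\le4\alpha HV,\qquad \|q\|_*\le(1+6\alpha H)V.$$

Put $y_i=|u_i|/M_i$. By (7), $y_i^2\le y_iq_i+KS_i(N)y_i$, and so $y_i^2\le q_i^2+2KS_i(N)y_i$. By (8) and Cauchy–Schwarz,

$$T\sum_ky_i(k)^2\le T\sum_kq_i(k)^2+2KS_i(N)^2\le(1+4\Lambda)\,T\sum_kq_i(k)^2.$$

The stated bound follows from $J(u)\le\max(c_iM_i)\|y\|_*^2$ and $J(v)\ge\min(c_iM_i)V^2$.

Finally, (7) is a piecewise linear recursion with rational coefficients, so bit lengths grow polynomially. Both quadratic programs are solved by (F3). ∎

The exponential in the condition on $N$ comes only from (9), which keeps a frequency from crossing half the buffer in one step. It does not enter the ratio.

## V. A matching lower bound

### A. Profiles and gates

Call an instance *homogeneous* if all buses have the same inertia $M$ and damping $E$, all lines have the same susceptance $b$, every bus is actuated and protected, and the initial state is zero. Dividing (1) by $M$, we may take $M=1$ in the proofs.

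Every continuous piecewise linear $w$ with $w(0)=0$ is the profile of the injection $p=\dot w+Ew+L\int_0^tw$, with forward differences if $T>0$. We therefore specify instances by their profiles. Ours have compact support, so $p$ is eventually constant and balanced, and the assumptions of [1] on the injection hold.

We use two pulse shapes. A *spike* is a triangular pulse with slopes $\pm R$. A *trapezoid* of width $r$ ramps from zero to its height in time $r$, stays on a plateau for time $r$, and returns to zero in time $r$.

**Lemma V.1** *(Gate).* Let a scalar signal satisfy $x(t)=x(t_0)+\int_{t_0}^t(u+d)$ at grid times, with $T|u|\le o$.

1. If $u>0$ only when $x\le\gamma$, then $x(t)\le\max\{x(t_0),\gamma\}+o+\int_{t_0}^t|d|$.
2. If $u<0$ only when $x\ge\gamma$, then $x(t)\ge\min\{x(t_0),\gamma\}-o-\int_{t_0}^t|d|$.

*Proof.* Let $t'$ be the last grid time in $[t_0,t]$ with $x(t')\le\gamma$, or $t_0$ if there is none. At later grid times $u\le0$, so $\int_{t'}^tu\le o$. This proves the first claim, and the second is symmetric. ∎

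The next result uses frequency units in which $\bar\omega\le1$.

**Theorem V.2** *(Hardness of approximation).* Fix rational $M,E,b,H>0$ and $\tau\in(0,1)$. There are $c_0,R_0>0$ with the following property. For all rational $\bar\omega\in(\tau,1]$, $R\ge R_0$ and $\kappa\ge1$, and every $N\ge\kappa\Lambda$ including $N=\infty$, it is NP-hard to approximate $J^*$ within $c_0\kappa\Lambda$. This holds for homogeneous instances with these parameters, maximum degree $7$, and weights in $\{1,\kappa\}$.

The proof occupies the next three subsections. Constants in $O(\cdot)$ depend only on $E,b,H,\tau$. We fix a rational $s>0$ that is sufficiently small in terms of these, take $R_0\ge2/s^3$, and set

$$a=s\eta,\qquad \sigma=\eta/R=H/\Lambda,\qquad y(t)=abt^2/2.$$

Then $T\le\sigma/\kappa$ and $\sigma\le s^3/2$.

### B. The reduction

Take a formula as in (F1), with $n$ variables and $5n/3$ clauses. Create one bus of weight $1$ for each of the $2n$ literals. The remaining buses have weight $\kappa$ and are called *check buses*:

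- A *clause bus* for each clause is joined to its three literals.
- A *variable bus* for each variable is joined to its two literals.
- A *link bus* for each $k<n$ is joined to the positive literal of variable $k$ and the negative literal of variable $k+1$. Its only role is to make the graph connected.

Choose grid times $t_1\in[s^2,s^2+T]$ and $t_2\in[s,s+T]$. The profiles are as follows.

| Bus | Profile |
|---|---|
| literal | two trapezoids of width $s^3$: one of height $-\tau-11a$ starting at $0$, and one of height $\tau-3a$ starting at $2s^2$ |
| clause | a spike at $t_1$ of height $-\bar\omega-9.5\,y(t_1)$ |
| variable | a spike at $t_2$ of height $\bar\omega-5\,y(t_2)$ |
| link | zero |

All slopes are at most $R$. By (3), a literal bus $i$ satisfies

$$u_i>0\Rightarrow x_i\le11a,\qquad u_i<0\Rightarrow x_i\ge3a. \tag{11}$$

A clause bus needs its literals to be raised, and a variable bus needs them to be lowered afterwards. By (11), two raised literals cannot be lowered as far as one. The next lemma describes what a check bus measures.

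**Lemma V.3** *(Response of a check bus).* Let $j$ be a check bus with $\int_0^{2s}|u_j|\le s^5a$, whose neighbors have $x_i=O(a)$ on $[0,2s]$. At grid times $t\in[s^2/2,2s]$,

$$x_j(t)=b\int_0^t(t-r)\sum_{i\in\mathcal N(j)}x_i(r)\,dr+O(s)\,y(t).$$

*Proof.* Let $m=\max_{[0,t]}|x_j|$. In (5), the input contributes at most $s^5a=O(s)y(t)$. The terms involving $x_j$ contribute $O(s)m$, and the neighbors contribute $O(y(t))$. Hence $m=O(y(t))$, and the terms involving $x_j$ are also $O(s)y(t)$. The contribution of the neighbors differs from the displayed integral by $O(Tat)=O(s)y(t)$. ∎

### C. Satisfiable formulas are cheap

Fix a satisfying assignment. At each true literal, apply a constant input with integral $10a$ on the grid times of the first plateau, and one with integral $-6a$ on those of the second. Apply no other input. Each of these inputs lasts at least $s^3/2$, so

$$J(u)\le272\,na^2/s^3. \tag{12}$$

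By (5), (6) and Gronwall's inequality, $\|x\|_\infty=O(a)$ on $[0,H]$. Hence $x_i(t)=\int_0^tu_i+O(sa)$ on $[0,2s]$. A true literal thus has $x_i\le11a$ on the first plateau and $x_i\ge3a$ on the second, which gives (3).

Wherever $|w_i|\le\tau+O(a)$, safety holds because $O(a)\le\eta$. This covers all buses and times, except times within $\sigma$ of the apex of a spike. At those times Lemma V.3 applies.

- A clause bus has a neighbor with $x_i=(10+O(s))a$ on $[3s^3,2s^2]$, and all its neighbors have $x_i\ge-O(sa)$. So $x_j\ge(10-O(s))y(t_1)\ge9.5\,y(t_1)$.
- A variable bus has one neighbor with $x_i=(4+O(s))a$ on $[3s^2,2s]$, and one with $x_i=O(sa)$. So $x_j=(4+O(s))y(t_2)\le5\,y(t_2)$.

In both cases the limit on the side of the spike is respected. The other limit is respected because $x_j=O(a)$. Thus $u$ is feasible.

### D. Formulas far from satisfiable are expensive

Let $u$ be any feasible input, and let $J_i=c_i\int_0^Hu_i^2$. Define

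$$o_i=2\sqrt{\sigma J_i/\kappa},\qquad X_i=\max_{[0,2s]}|x_i|,\qquad \Delta_i=\int_0^{2s}|d_i|.$$

Since $T\le\sigma/\kappa$, every bus has $T|u_i|\le o_i$.

*Step 1: few buses deviate much.* For a literal bus, (11) and Lemma V.1 give $X_i\le11a+o_i+\Delta_i$.

For a check bus $j$, let $W_j$ be the set of times at which $|w_j|\ge\tau-a$. Its measure is at most $3\sigma+T\le4\sigma$, so $\int_{W_j}|u_j|\le o_j$ by Cauchy–Schwarz. Outside $W_j$, constraint (3) gives

$$u_j>0\Rightarrow x_j<-a,\qquad u_j<0\Rightarrow x_j>a. \tag{13}$$

Count the input on $W_j$ as part of $d_j$, and apply Lemma V.1 with $\gamma=0$. This gives $X_j\le2o_j+\Delta_j$.

By (5), $\Delta\le\Gamma X$ with $\Gamma=2sE\,I+4s^2|L|$. This matrix is symmetric and nonnegative, and its row sums are at most $1/2$. From $X\le11a\mathbf 1+2o+\Gamma X$ we obtain

$$X\le22a\mathbf 1+Y,\qquad Y:=2(I-\Gamma)^{-1}o\ge o,\qquad \|Y\|^2\le64\,\sigma J(u)/\kappa.$$

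Call bus $i$ *bad* if $Y_i>s^5a$. The number of bad buses is at most

$$\frac{64\,\sigma J(u)}{\kappa s^{10}a^2}. \tag{14}$$

*Step 2: decoding an assignment.* Call a literal *high* if its bus has $x_i\ge3a$ at some grid time in $[0,t_1]$. Set a variable to true exactly when its positive literal is high. We claim that this assignment satisfies every clause whose bus has no bad bus within distance $4$.

Consider such a clause. Buses within distance $4$ have $X_i\le23a$ and $o_i\le s^5a$, so buses within distance $3$ have $\Delta_i=O(sa)$. A check bus $j$ within distance $2$ therefore has $X_j<a$. By (13), its input on $[0,2s]$ vanishes outside $W_j$, and so Lemma V.3 applies to it.

Safety of the clause bus $j$ at $t_1$ requires $x_j(t_1)\ge9.5\,y(t_1)$. If none of its three literals were high, Lemma V.3 would give $x_j(t_1)\le(9+O(s))y(t_1)$. So one of them is high.

Suppose the negation of this literal is also high. By (11) and Lemma V.1, both literal buses have $x_i\ge(3-O(s))a$ on $[t_1,t_2]$. Since $t_1=O(s)t_2$, their variable bus $j'$ has

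$$x_{j'}(t_2)\ge(6-O(s))\,y(t_2)>5\,y(t_2).$$

This violates (2). Hence the negation is not high, the high literal is true, and the claim follows.

*Step 3: the gap.* Suppose every assignment violates at least $\epsilon_0\cdot5n/3$ clauses. Each violated clause has a bad bus within distance $4$, and a ball of radius $4$ contains fewer than $2000$ buses. By (14),

$$J^*\ge c_1\,\kappa\,ns^{10}a^2/\sigma$$

for an absolute constant $c_1>0$. This exceeds the bound (12) by the factor $c_1s^{13}\kappa\Lambda/(272H)$. Take any $c_0<c_1s^{13}/(272H)$, and enlarge $R_0$ so that $c_0\Lambda\ge1$. The instance is built in polynomial time, so (F1) completes the proof of Theorem V.2. ∎

**Corollary V.4** *(Optimal approximation ratio).* Assume P ≠ NP. On the instances of Theorem V.2 with finite $N\ge\max\{\kappa,6\exp(2\beta)\}\Lambda$, the best ratio achievable in polynomial time is $\Theta(\kappa\Lambda)$. The constants depend only on $M,E,b,H,\tau$.

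*Proof.* The degree bound makes $\alpha$ bounded. Combine Theorems IV.1 and V.2. ∎

All these instances are feasible by Theorem IV.1, so the difficulty lies only in the cost. The lower bound applies to any polynomial-time rule for choosing or iterating references, and to the gap of any efficiently solvable relaxation. It also applies to the effort spent on $[0,H]$ by any efficiently computable feedback that enforces (2) and (3) in the sampled model, whether centralized or regional.

## VI. From large networks to two buses

Partitioning the network removes the large graph on which Theorem V.2 relies. We now show that the choices of a single bus at successive times are enough for hardness.

**Theorem VI.1** *(Hardness for two buses).* Fix rational $M,E,b>0$ with $E^2<8bM$, and rational $0<\tau<\bar\omega$. Consider $Q_\infty$ on the homogeneous two-bus network with unit weights, where the input consists of $H$ and $p$. For every $\vartheta\in(0,1)$, it is NP-hard to approximate $J^*$ within $\Lambda^{1-\vartheta}$. It is also NP-hard to approximate it within any polynomial in the input length.

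*Proof.* Take $M=1$. Constants in $O(\cdot)$ now depend only on $E,b,\tau,\bar\omega$.

*Step 1: dynamics.* Let $\phi=\int_0^t(x_1-x_2)$. Then

$$\dot x_1=-Ex_1-b\phi+u_1,\qquad \dot x_2=-Ex_2+b\phi+u_2.$$

The energy $V=(x_1^2+x_2^2+b\phi^2)^{1/2}$ satisfies $V\dot V\le x_1u_1+x_2u_2$. Define

$$\nu=\sqrt{2b-E^2/4},\quad \Pi=2\pi/\nu,\quad \rho=\exp(-E\Pi/2),\quad h(t)=\exp(-Et/2)\frac{\sin\nu t}{\nu}.$$

Then $h(0)=0$, $h'(0)=1$ and $h(t+\Pi)=\rho h(t)$. If $u_2=0$ and $z$ solves $\dot z=-Ez+u_1$ with $z(0)=0$, direct differentiation gives

$$x_2=b\,h*z,\qquad x_1=z-x_2,\qquad \phi=(h'+Eh)*z, \tag{15}$$

where $*$ denotes convolution on $[0,t]$.

*Step 2: the instance.* Take a Subset Sum instance of bit length $\ell$, with $m^*\le m:=\sum_km_k$. For a large integer constant $K_0$ and a fixed integer $K_1\ge16$, set

$$\epsilon=2^{-K_0\ell},\qquad s=\epsilon^2,\qquad \delta=\epsilon s^2,\qquad R=\epsilon^{-K_1},$$

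$$a=\frac{\min\{\tau,\eta\}}{10},\qquad a_k=\frac{a\rho^{2k}m_k}{m},\qquad \lambda=\frac{a\rho^{2n}}{m}.$$

By the choice of $K_0$, the quantities $\epsilon/\lambda$ and $n^2\epsilon$ are as small as we wish. Let $r_k=(2k-1)\Pi$ and $t_k=2k\Pi$ for $1\le k\le n$, and let $H=(2n+1)\Pi$. All times and heights are rounded to rationals within $s^4$, which takes polynomial time. The error terms below absorb this rounding, so we suppress it.

The $k$th *gadget* is the interval $G_k=[r_k-s,\ r_k+2s+3s^2]$. On it, $w_1$ consists of three trapezoids of width $s^2$:

| Start | Height | Consequence of (3) |
|---|---|---|
| $r_k-s$ | $-\tau-4a_k-\epsilon$ | $u_1>0\Rightarrow x_1\le4a_k+\epsilon$ |
| $r_k$ | $\tau-a_k+\epsilon$ | $u_1<0\Rightarrow x_1\ge a_k-\epsilon$ |
| $r_k+2s$ | $\tau+\epsilon$ | $u_1<0\Rightarrow x_1\ge-\epsilon$ |

On each trapezoid, an input of the other sign requires $|x_1|\ge\tau$.

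A *test* of bus $i$ at time $t$, with target $y$ and tolerance $\delta'$, is a pair of disjoint spikes of $w_i$ inside $[t-s^4,t+s^4]$. Their heights are $\bar\omega-y-\delta'$ and $-\bar\omega-y+\delta'$. Safety forces $x_i\le y+\delta'$ at one apex and $x_i\ge y-\delta'$ at the other. Conversely, the bus is safe on this interval if $|x_i-y|\le\delta'$ throughout it.

We test both buses at every $t_k$, with target $0$ and tolerance $\delta$. We also test bus $2$ at $t_n+\Pi/4$, with tolerance $\epsilon s$ and target

$$y^*=6b\,h(\Pi/4)\,\rho s\lambda\,m^*.$$

Elsewhere $w=0$.

*Step 3: what the tests measure.* Suppose $z=O(1)$ on the gadgets and $|z|\le z_0$ off them. Define the moments

$$\mu_j=\int_{G_j}z(t)\,dt,\qquad \mu_j'=\int_{G_j}(t-r_j)z(t)\,dt.$$

Expand $h$ to first order on each gadget and use $h(t+\Pi)=\rho h(t)$. For $|r|\le\Pi/2$ this gives

$$(h*z)(t_k+r)=\sum_{j\le k}\rho^{2(k-j)+1}\big(h(r)\mu_j-h'(r)\mu_j'\big)+O(s^3+z_0). \tag{16}$$

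The constant does not depend on $k$, because $h$ and its derivatives decay exponentially. For the same reason, both convolutions in (15) are $O(s+z_0)$ at all times.

*Step 4: a subset gives a cheap input.* Suppose $\sum_k\chi_km_k=m^*$ with $\chi_k\in\{0,1\}$. On each gadget with $\chi_k=1$, let $\zeta$ rise linearly from $0$ to $4a_k$ on the first plateau, fall to $a_k$ on the second, and fall to $0$ on the third. Between plateaus it is constant. Apply $u_1=\exp(-E(t-r_k))\dot\zeta$ on these gadgets, and no other input. The cost is $O(n/s^2)$.

Then $z=\exp(-E(t-r_k))\zeta$ on these gadgets, and $z=0$ elsewhere. By (15), $x_2=O(s)$ and $x_1=z+O(s)$. Since $s\ll\epsilon$, constraint (3) holds on the plateaus. The choice of $a$ gives safety outside the tests.

The moments are $\mu_k=6sa_k\chi_k+O(s^2)$ and $\mu_k'=O(s^3)$. By (16), both deviations are $O(s^3)$ during the tests at $t_k$, and $x_2=y^*+O(s^2)$ during the final test. All tolerances are met, so

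$$J^*=O(n/s^2). \tag{17}$$

*Step 5: a cheap input acts only where intended.* The spikes have total duration $O(n/R)$. Hence, for a constant $c_2>0$, any feasible input with

$$J(u)\le c_2\delta^2R/n \tag{18}$$

has total $L^1$ norm at most $\delta$ on the spikes. By the energy inequality, this part of the input changes the state by $O(\delta)$. Let $z$ be generated, as in Step 1, by the restriction of $u_1$ to the gadgets.

We claim that, for a constant $C_0$:

- the only inputs are those on the spikes and $u_1$ on the gadgets;
- $|z|\le\tau$ on the gadgets, and $|z|\le C_0\delta$ off them.

As long as the first property holds, (15) holds up to $O(\delta)$.

Both properties hold before $G_1$, where the state is zero. Assume they hold up to the start of $G_k$. By Step 3, $V=O(s)$ at that time. Let $\bar V$ be the maximum of $V$ on $G_k$. The gadget has length $O(s)$, and $u_2x_2\le0$ on it. Lemma V.1 and the table therefore give, on $G_k$,

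$$|x_1|\le4a+\epsilon+O(s)(1+\bar V),\qquad |x_2|+|\phi|=O(s)(1+\bar V).$$

Thus $\bar V\le5a<\tau$. It follows that $u_2=0$, $x_2=O(s)$ and $|z|\le\tau$ on $G_k$.

From the end of $G_k$ to the next gadget, or to $H$, we have $x_iu_i\le0$ off the spikes of bus $i$. So $V\le5a+\delta<\tau$, and (3) forces the input to vanish off the spikes. During a test, each deviation varies by at most $\delta+O(s^4)$. The tests at $t_k$ therefore give

$$x_1(t_k)=O(\delta),\qquad x_2(t_k)=O(\delta),\qquad z(t_k)=O(\delta), \tag{19}$$

with constants independent of $C_0$. On this interval $\dot z=-Ez$, and its length is at most $2\Pi$. Hence $|z|\le C_0\delta$ throughout it, for a suitable $C_0$. This proves the claim.

*Step 6: a cheap input gives a subset.* By (16) and (19),

$$\sum_{j\le k}\rho^{2(k-j)}\mu_j'=O(\delta)\quad\text{for every }k.$$

Subtracting $\rho^2$ times the sum for $k-1$ from the sum for $k$ gives $\mu_k'=O(\delta)$.

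Let $z_A$ and $z_B$ be the values of $x_1$ after the first and second trapezoids of $G_k$. On $G_k$ we have $z=x_1+O(s)$, and $u_1=0$ between trapezoids. Therefore

$$\mu_k=s(z_A+2z_B)+O(s^2),\qquad \mu_k'=s^2(2z_B-z_A/2)+O(s^3).$$

Since $\mu_k'=O(\epsilon s^2)$, we get $z_B=z_A/4+O(\epsilon)$. On the other hand, Lemma V.1 gives

$$-O(\epsilon)\le z_A\le4a_k+O(\epsilon),\qquad z_B\ge\min\{z_A,a_k\}-O(\epsilon).$$

If $z_A\le a_k$, these relations force $z_A=O(\epsilon)$. If $z_A>a_k$, they force $z_A=4a_k+O(\epsilon)$. In both cases $\mu_k=s(6a_k\chi_k+O(\epsilon))$ for some $\chi_k\in\{0,1\}$.

By (16),

$$x_2(t_n+\Pi/4)=6b\,h(\Pi/4)\,\rho s\lambda\sum_k\chi_km_k+O(\epsilon s).$$

The final test shows that this value is $y^*+O(\epsilon s)$. Hence $|\sum_k\chi_km_k-m^*|=O(\epsilon/\lambda)<1$, and the two integers are equal.

*Step 7: the gap.* If there is no suitable subset, no feasible input satisfies (18). The bounds (17) and (18) differ by a factor of order $\epsilon^{14}R/n^2$, which exceeds $\epsilon^{-(K_1-15)}$. Also $\Lambda=O(nR)\le\epsilon^{-(K_1+1)}$. The gap therefore exceeds $\Lambda^{(K_1-15)/(K_1+1)}$, and we choose $K_1$ to make this exponent at least $1-\vartheta$.

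The gap is also at least $2^\ell$, while the instance has length polynomial in $\ell$. Both statements follow from (F2). ∎

## VII. Example

We show that the guarantee of Theorem IV.1 requires a change of reference, even when $\Lambda$ is small. Take one bus with $M=E=H=\tau=1$ and $\bar\omega=2$, and any finite $N\ge4$.

With unit gains, the reference in [1] applies the smallest input that meets the following bounds. Above the dead band, the rate of change of $\omega$ is at most $(2-\omega)/(\omega-1)$. Below it, the symmetric lower bound applies.

Let $w(0)=2-T$ and $w(1)=2$, where arguments denote steps. The uncontrolled rate $1$ exceeds the bound $T/(1-T)$, so the reference acts at step $0$, and $-T<x(1)<0$. Without further input, its deviation at step $N-1$ is

$$x_*=(1-T)^{N-2}x(1)\in(-T,0).$$

Let $w$ fall linearly from $w(1)$ to $w(N-1)=-1-x_*/2$, and let $w(N)=w(N-1)$. The descent exceeds $2T$ per step. The reference frequency therefore decreases, stays above $-1$ through step $N-2$, and equals $-1+x_*/2<-1$ at step $N-1$. It rises in the last step. So the reference applies no further input and is feasible.

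Its convexification requires $\omega(N-1)\le-1$, which excludes $u=0$. The value of $Q_{cvx}$ is thus positive. However, the uncontrolled trajectory is safe, so $J^*=0$ and the ratio is infinite. In contrast, (7) gives $v=0$ and $u=0$, which is optimal.

## VIII. Conclusions

For linearized networks with bounded local parameters, a fixed horizon and fine sampling, convexification around a suitable reference is within $O(\kappa\Lambda)$ of the minimum effort. For large rates, no polynomial-time method achieves a better order unless P = NP. In continuous time, the problem remains hard to approximate on a fixed underdamped two-bus network when the horizon is allowed to grow.

The lower bounds are worst-case statements. They use fast pulses in the injection, and we have not optimized the constants $c_0$ and $R_0$. The upper bound concerns the open-loop problem, and not the effort accumulated by a receding-horizon implementation. The complexity for step disturbances, and for a single bus, remains open.
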